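\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ent}{\mathsf{H}}
\newtheorem{mechanism}{Mechanism}

\begin{document}
\title{Deterministic Truthful Mechanisms for Two-Sided Cost Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In two-sided cost sharing, a platform assigns $n$ unit-demand buyers to $m$ sellers who have private costs for serving groups of buyers. Any buyer may trade with any seller. When sellers have constant capacity $C$, a known polynomial-time lottery is truthful in expectation and obtains a $1/(C+1)$ fraction of the optimal gains from trade. We determine what is possible without the lottery.

Our main result is a Roberts-type theorem. If values and costs are unrestricted, every deterministic truthful mechanism with a finite worst-case approximation ratio is, up to ties, an affine maximizer with equal weights. For bounded nonnegative values and monotone costs, the same holds in an exponentially small neighborhood of a break-even profile. We use the local version to find the best worst-case exponent for deterministic truthful polynomial-time mechanisms, for every constant $C\ge2$. The ratio $O((n+m)^{1-1/C})$ is achievable, and $(n+m)^{1-1/C-\epsilon}$ is not, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The lower bound assumes neither budget balance nor individual rationality.
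\end{abstract}

\section{Introduction}

A pooled ride is a trade among several parties. A driver has a cost for each group of riders she might carry, a rider has a value for each driver, and all of these numbers are private. Gollapudi, Kollias and Shameli \cite{GKS} introduced {\em two-sided cost sharing} to study such markets. Their platform maximizes gains from trade, charges VCG-type payments, and uses the prior only to set fixed fees. The fees make the outcome budget-balanced, individually rational and approximately in the core, all in expectation.

The obstacle to this plan is computational. Maximizing gains from trade is NP-hard as soon as a seller can serve two buyers, and VCG payments need not be truthful when combined with an approximation algorithm. For sellers of capacity $C$, the remedy in \cite{GKS} is to solve a linear program and output a lottery whose mean is the solution divided by $C+1$. Truth-telling is then optimal on average over the lottery, though not necessarily for each of its outcomes.

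The restriction to VCG-type mechanisms is motivated in \cite{GKS} by the scarcity of truthful mechanisms for multi-dimensional types. This leaves two questions. Do other truthful mechanisms approximate gains from trade? Is the lottery needed? For combinatorial auctions, such questions have long resisted an answer. Roberts' theorem \cite{R79} does not apply when agents care only about their own part of the outcome, because one agent can then be used to set the prices of others. We show that, for deterministic mechanisms, both questions can be answered when the two sides are strategic and the objective is gains from trade.

\subsection{Results and Techniques}

\begin{table}
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Truthfulness} & \textbf{Worst-case ratio} & \textbf{Source}\\
\hline
In expectation & $C+1$ & \cite{GKS}\\
\hline
Deterministic & $O((n+m)^{1-1/C})$ & Theorem \ref{thm-upper}\\
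\hline
Deterministic & not $(n+m)^{1-1/C-\epsilon}$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ & Theorem \ref{thm-lower}\\
\hline
\end{tabular}
\smallskip
\caption{Polynomial-time mechanisms for constant capacity $C\ge2$.\label{tab}}
\end{table}

In Section \ref{sec-char} we study deterministic truthful mechanisms that never produce negative gains, and produce positive gains whenever this is possible. Every mechanism with a finite worst-case ratio is of this kind. On the unrestricted domain we show that, up to ties, such a mechanism maximizes gains from trade minus a fixed offset for each assignment. This holds for any number of agents and any capacity, including capacity one. On a bounded domain we obtain the same conclusion near a profile at which every trade breaks even.

The proof is an induction on the number of trades that are not prohibitively expensive. Its basic step lets a seller offer a side trade to a buyer who is engaged elsewhere. The two must agree on whether the side trade takes place, and this ties their prices together. Passing this constraint around a cycle of four agents forces the offsets to be constant.

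Sections \ref{sec-upper} and \ref{sec-lower} derive the bounds in Table \ref{tab}. For cars with two seats, giving up the lottery raises the ratio from $3$ to essentially $\sqrt{n+m}$. The neighborhood in the characterization is exponentially small, but it can be reached with polynomially many bits. We show that a mechanism with a better exponent has so many assignments of offset zero that it solves independent set in cubic graphs. The same exponent governs the ex-ante core when the allocation rule does not depend on the prior.

Our lower bound concerns worst-case ratios, and its instances have gains that are tiny relative to the values. It does not cover universally truthful randomized mechanisms, or allocation rules that are only required to perform well on average over a known prior.

\subsection{Related Work}

Roberts \cite{R79} characterized truthful mechanisms when agents may have arbitrary values for all outcomes. Lavi, Mu'alem and Nisan \cite{LMN03} obtained a version for combinatorial auctions under additional axioms, notably independence of irrelevant alternatives. Other characterizations treat two players who must share all the items or tasks \cite{CKV08,DS08}. Multi-unit auctions admit good truthful mechanisms that are not affine maximizers \cite{DN11}. We know of no earlier characterization of this type for multi-dimensional two-sided markets.

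The plan of proving a characterization and then embedding a hard problem in the range is due to Papadimitriou, Schapira and Singer \cite{PSS08}, who applied it to public projects. Lower bounds for maximal-in-range auctions appear in \cite{DSS15,QW24}. The computational lower bounds for all truthful auctions in \cite{DSS15,DV12} make it hard for one agent to choose from an exponentially large menu. That approach is unavailable here, since each agent has polynomially many options and lists her value for each. Dobzinski and Dughmi \cite{DD09} first separated truthfulness in expectation from deterministic truthfulness, in a variant of multi-unit auctions.

Recent work on gains from trade has focused on the loss caused by budget balance and interim individual rationality under independent priors. A constant fraction is attainable in bilateral trade \cite{DMSW22}. The tight fraction is $1/2$ \cite{LQRW26}, and this extends to matching markets \cite{BLWZ26} and additive multi-dimensional markets \cite{BCWWX26}. The loss that we study has a different cause, and it persists with unlimited subsidies.

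We borrow several ideas. The relation imposed by a side trade resembles Myerson's balanced contributions \cite{M80}. Our mechanism optimizes over many partitions into buckets, as in \cite{QW24}. The lower bound uses conditioning to reduce correlation \cite{RT12}, Marton's inequality \cite{M86}, expander decomposition \cite{KVV04}, and a second moment argument for spread measures in the style of \cite{MNSZ22}.

\section{Preliminaries}

There is a set $N$ of $n$ buyers and a set $M$ of $m$ sellers. Buyer $i$ has value $v_{ij}$ for being served by seller $j$. Seller $j$ has cost $c_j(S)$ for serving a set $S$ of at most $C$ buyers, with $c_j(\emptyset)=0$. Utilities are quasi-linear.

A {\em deal} is a pair $e=(j,S)$ with $1\le|S|\le C$. Its members are $j$ and the buyers in $S$, and its {\em gain} is $w_e=\sum_{i\in S}v_{ij}-c_j(S)$. Let $Q$ be the number of deals. An {\em assignment} $X$ is a set of deals with disjoint members. For a set $F$ of deals we write $w(F)=\sum_{e\in F}w_e$, and we use $F+e$ and $F-e$ for adding and removing a deal.

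\paragraph{\textbf{Types}}
The {\em options} of a buyer are the sellers, and the options of a seller are the nonempty sets she can serve. Each agent also has the null option $\emptyset$, of value $0$. We use the coordinates
\[ t_i(j)=v_{ij}-\tfrac12,\qquad t_j(S)=\tfrac{|S|}{2}-c_j(S). \]
We identify a deal with the option it gives to a member, so that $w_e=\sum_{i\in e}t_i(e)$. Every deal breaks even at $t=0$.

Let $\B(R)$ be the set of profiles with all coordinates in $[-R,R]$. In $\B(1/4)$, values lie in $[1/4,3/4]$ and costs are nonnegative and monotone, so $\B(1/4)$ is part of the domain of \cite{GKS}. In $\B(\infty)$, values and costs are unrestricted. Our proofs apply both to real and to rational reports. Running times refer to rational reports written in binary.

\paragraph{\textbf{Incentive compatibility}}
A deterministic mechanism is {\em dominant strategy incentive compatible} (DSIC), or truthful, if no agent ever gains by misreporting. By the taxation principle, the reports $t_{-i}$ then determine a price $p_i(o)\in\mathbb R\cup\{\infty\}$ for each option of $i$, and $i$ receives an option that maximizes $u_i(o)=t_i(o)-p_i(o)$. When $i$ can obtain the null option, we normalize its price to $0$.

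\paragraph{\textbf{Efficiency}}
An allocation rule $A$ is {\em $\alpha$-efficient} if $\alpha\, w(A(t))\ge\max_Xw(X)$ at every profile. It is {\em sign-correct} if $w(A(t))\ge0$ always, with strict inequality whenever some deal has positive gain. An $\alpha$-efficient rule with finite $\alpha$ is sign-correct.

\paragraph{\textbf{Budget balance and the core}}
Given a prior, a mechanism is {\em ex-ante weakly budget-balanced} if it has no expected deficit. It is {\em ex-ante in the $\alpha$-core} if every coalition has expected utility at least $1/\alpha$ times the expected optimal gains that it could produce alone.

\paragraph{\textbf{Offsets}}
An {\em offset function} gives each assignment $X$ a number $h(X)\in[0,\infty]$, with $h(X)=0$ when $|X|\le1$. The {\em score} of $X$ is $w(X)-h(X)$.

\section{Characterization of Truthful Mechanisms}\label{sec-char}

\begin{theorem}\label{thm-char}
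There is an absolute constant $c$ with the following property. Let $n,m,C\ge1$ and $0<R\le\infty$. Let $A$ be a sign-correct allocation rule of a deterministic DSIC mechanism on $\B(R)$. Then there is an offset function such that $A(t)$ is the assignment of highest score at every $t\in\B(R(n+m)^{-cQ})$ at which that assignment is unique.
\end{theorem}

Conversely, a rule that maximizes the score is DSIC with VCG-type payments. Its gains are nonnegative and at least those of the best single deal, so it is $\min(n,m)$-efficient. For $R=\infty$ the theorem is therefore an exact characterization, up to ties.

\subsection{Live and Dead Deals}

Assume for now that $R$ is finite. Let $\sigma_r=(n+m)^{c_1(Q-r)}$, where $c_1$ is a large absolute integer, and let $D=(m+1)\sigma_0$. By changing the unit of money we may assume $\sigma_0D\le R\le2\sigma_0D$. For a set $F$ of deals and an integer $1\le\sigma\le\sigma_0$, let $T(F,\sigma)$ be the open convex set of profiles with
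\[ |t_i(o)|<\sigma D\ \text{ for all }i,o,\qquad |w_e|<\sigma\ \text{ for }e\in F,\qquad w_e<\sigma-D\ \text{ for }e\notin F. \]
Deals in $F$ are {\em live} and the others are {\em dead}. An assignment containing a dead deal has negative gains, so $A(t)\subseteq F$ on this set. An option is live if some live deal gives it. An agent with no live option is {\em idle}. A live deal is {\em isolated} if it meets no other live deal.

Given offsets, let $W(F)$ be the best score of an assignment inside $F$. Let $W(F;i,o)$ be the best score among those that give option $o$ to agent $i$. For a live or null option, define
\[ \bar u_i(o)=W(F;i,o)-W(F;i,\emptyset). \]
We have $|\bar u_i(o)|\le2m\sigma$. The difference $\bar u_i(o)-t_i(o)$ does not depend on $t_i$. It is also unchanged if the deals of other options of $i$ are removed from $F$.

We call $o$ {\em correctly priced} if $u_i(o)=\bar u_i(o)$. We say that $A$ is {\em right about $i$} if the option of $i$ in $A(t)$ maximizes $\bar u_i$. Equivalently, she has that option in some assignment of highest score. If all live options of $i$ are correctly priced, then $A$ is right about $i$.

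We prove the following statement by induction on $r$.
\begin{quote}
$P(r)$: Offsets can be chosen for the assignments of at most $r$ deals so that $A$ is right about every agent on $T(F,\sigma_r)$ whenever $|F|\le r$.
\end{quote}
Sign-correctness gives $P(1)$. From now on, fix $2\le r\le Q$ and the offsets given by $P(r-1)$.

\paragraph{\textbf{Scales}}
We use three changes of report.
\begin{itemize}
\item An agent {\em shifts} a coordinate by changing it by $O(m\sigma)$.
\item An agent {\em kills} an option by lowering its coordinate to $-(n+m+1)\sigma D$. All deals of that option become dead. In particular, she can always obtain the null option.
\item A seller {\em opens} a dead deal by raising her coordinate for it until its gain is $O(m\sigma)$ in absolute value. No other deal is affected.
\end{itemize}
Applied to any number of one agent's coordinates, each change takes $T(F,\sigma)$ into $T(F',(n+m)^{O(1)}\sigma)$, where $F'$ is the new live set.

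We say that a statement holds {\em on $T(F)$} if it holds on $T(F,\sigma_{r-1}(n+m)^{-c'})$ for an absolute constant $c'$. Each use of a lemma below may increase $c'$ by an absolute constant. The lemmas are nested to a bounded depth, so the final $c'$ is independent of $r$ and $c_1$. We take $c_1$ to be at least this value.

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item[(a)] Let $t\in T(F)$, and obtain $F'$ from $F$ by removing all deals of some options of $i$. Suppose $A$ is right about $i$ at all profiles of $T(F')$ that agree with $t_{-i}$. Then every option of $i$ that is live in $F'$ is correctly priced at $t$.
\item[(b)] If a seller has just one live deal and $A$ is right about one of its buyers, then $A$ is right about the seller. If a buyer has just one live option $j$ and $A$ is right about $j$, then $A$ is right about the buyer.
\item[(c)] Fix the idle reports, let $e$ be isolated in $F$, and let $i\in e$. Then $e$ is correctly priced for $i$ on $T(F)$ if and only if $u_i(e)^+=W(F)-W(F-e)$ on $T(F)$.
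\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $o$ be such an option. Agent $i$ kills the removed options. She shifts the rest so that $\bar u_i(o)$ is near $0$ and $\bar u_i$ is negative on her other live options. Her prices do not change. She receives $o$ if $\bar u_i(o)>0$ and the null option if $\bar u_i(o)<0$. Hence $u_i(o)=\bar u_i(o)$.

(b) In both cases, among assignments inside $F$, the option of the agent about whom $A$ is right determines the option of the other agent.

(c) The right side equals $\bar u_i(e)^+$. A shift of $t_i(e)$ makes it positive without changing $u_i(e)-\bar u_i(e)$. \qed
\end{proof}

\subsection{Overlapping Deals}

If $|F|\le r$ and $F$ is not an assignment, then every assignment inside $F$ already has an offset.

\begin{lemma}\label{lem-overlap}
If $|F|\le r$, then on $T(F)$ the rule $A$ is right about every member of a live deal that is not isolated.
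\end{lemma}
\begin{proof}
Suppose an agent has at least two live options. Keeping just one of them leaves fewer than $r$ deals. By $P(r-1)$ and Lemma \ref{lem-basic}(a), all her live options are correctly priced.

Next take a seller whose only live deal is not isolated. That deal shares a buyer with a deal of another seller. This buyer has two live options, so Lemma \ref{lem-basic}(b) applies. We have now treated all the sellers in question, and Lemma \ref{lem-basic}(b) covers the remaining buyers. \qed
\end{proof}

The next lemma describes a side trade $f$.

\begin{lemma}\label{lem-side}
Let $|F|=r$, let $e$ be an isolated deal of $F$ with seller $j$, and let $k$ be a buyer in another deal of $F$. Put $f=(j,\{k\})$.
\begin{enumerate}
\item[(a)] On $T(F+f)$, let $z$ be the best score of an assignment inside $F+f$ that contains $f$. Then
\[ u_j(f)=z-W(F-e),\qquad u_k(f)=z-W(F;k,\emptyset). \]
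\item[(b)] Fix the idle reports and, if $F$ is an assignment, an offset $h(F)\ge0$. If $A$ is right about $k$ on $T(F)$, then it is right about all members of $e$ on $T(F)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) From $F+f$ remove either $e$ or all deals of $F$ that contain $k$. In both cases at most $r$ deals remain and $f$ is not isolated. By Lemmas \ref{lem-overlap} and \ref{lem-basic}(a), $f$ is correctly priced for $j$ and for $k$.

(b) Take $t\in T(F)$ and let $j$ open $f$ with $z$ near $W(F)$. This does not change $u_j(e)$. All live options of $k$ are correctly priced, by part (a) and by Lemma \ref{lem-basic}(a) with $F'=F$. Hence $f$ is selected if $z>W(F)$ and is not selected if $z<W(F)$. From the side of $j$, we get $z-W(F-e)\ge u_j(e)^+$ in the first case and the reverse inequality in the second. Thus $u_j(e)^+=W(F)-W(F-e)$. Apply Lemma \ref{lem-basic}(c) and (b). \qed
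\end{proof}

Lemmas \ref{lem-overlap} and \ref{lem-side}(b) prove the inductive step for every $F$ that is not an assignment.

\subsection{Disjoint Deals}

Now let $F$ be an assignment of $r$ deals. We must find the new offset $h(F)$. The price faced by each agent implies a value for this offset, and we need to show that the implied value is constant wherever it matters.

Take distinct deals $a,b\in F$ and call their sellers $1$ and $2$. Take a buyer $3$ in $a$ and a buyer $4$ in $b$. Put $f=(1,\{4\})$ and $g=(2,\{3\})$, and fix the reports of all other agents. The numbers
\[ \Phi_0=W(F-a-b),\qquad \Phi_x=\max_{X\subseteq F-a-b}\big(w(X)-h(X+x)\big)\quad(x=a,b,f,g) \]
are then constants in $[0,m\sigma]$. Write
\[ U=W(F-a)=\max(\Phi_0,w_b+\Phi_b),\qquad V=W(F-b)=\max(\Phi_0,w_a+\Phi_a), \]
and define
\[ G_i=\begin{cases}U+u_i(a)-w_a-w_b&\text{for }i=1,3,\\ V+u_i(b)-w_a-w_b&\text{for }i=2,4.\end{cases} \]
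Note that $G_i$ does not depend on the report of $i$. Call a number $H$ {\em visible} at a profile if $w_a+w_b+H>\max(U,V)$.

\begin{lemma}\label{lem-cycle}
The following hold on $T(F)$.
\begin{enumerate}
\item[(a)] $U+u_1(a)^+\ge V$.
\item[(b)] Let $t,t'$ differ only in the reports of the four agents, by at most $1$ in each coordinate. If $H$ is visible at both and $G_1(t)>H$, then $G_1(t')>H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let seller $1$ open $f$ with $z=w_f+\Phi_f$ just below $V$. By Lemma \ref{lem-side}(a) we have $u_4(f)<0$, so $f$ is not selected. Therefore $z-U\le u_1(a)^+$.

(b) Say that two agents are {\em linked at level $H'$} at a profile if, whenever one of them has $G_i>H'$, the other has $G_i\ge H'$. There are two ways to link agents.

First, consider a profile in $T(F+f)$ where $H'$ is visible and $w_f+\Phi_f=w_a+w_b+H'$. By Lemma \ref{lem-side}(a), agents $1$ and $4$ have positive utility for $f$, and
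\[ u_1(a)-u_1(f)=G_1-H',\qquad u_4(b)-u_4(f)=G_4-H'. \]
If one difference is positive, then $f$ is not selected. The other agent must then receive her deal in $F$, so her difference is nonnegative. Thus $1$ and $4$ are linked at level $H'$. In the same way, $g$ links $2$ and $3$.

Second, consider a profile in $T(F)$ with $w_a+w_b+H'=V$. Then $u_i(b)=G_i-H'$ for $i=2,4$. If one of these is positive, then $b$ is selected and the other is nonnegative. So $2$ and $4$ are linked at level $H'$. In the same way, $1$ and $3$ are linked when $w_a+w_b+H'=U$.

Let $\sigma$ be the current scale. Visibility gives $H>-\sigma$. Seller $1$ does not receive $a$ if she shifts $w_a$ to $-m\sigma$, by sign-correctness. Hence $u_1(a)\le w_a+m\sigma$ and $G_1(t)\le(2m+1)\sigma$.

We now describe a sequence of six changes that erases the starting reports of agents $1$, $3$ and $4$. Choose levels $H_1,\dots,H_6$ in $(H,G_1(t))$ such that the numbers
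\[ (\lambda_1,\dots,\lambda_6)=(H_1,\dots,H_6)-(\Phi_f,\Phi_a,\Phi_g,\Phi_b,\Phi_f,\Phi_a) \]
are rational. Then $|\lambda_q|\le3m\sigma$. Put $\Lambda=30m\sigma$ and $Y=5\sigma D$. By our convention on scales, we may assume $\Lambda\le D/10$. Let $s_i$ be the coordinate of agent $i$ for her deal in $F$, and let $s_i^*$ be its value in $t$. Start from either $t$ or $t'$.
\begin{enumerate}
\item Seller $1$ sets $s_1=s_1^*+\Lambda-\lambda_4$ and opens $f$ with $w_f=w_a+w_b+\lambda_1$.
\item Buyer $4$ sets $s_4$ so that $w_b=-\lambda_2$. She sets all her other coordinates to $s_4-Y+\lambda_5-\lambda_6$.
\item Seller $2$ sets $s_2=s_2^*+\Lambda-\lambda_6$ and opens $g$ with $w_g=w_a+w_b+\lambda_3$.
\item Buyer $3$ sets $s_3$ so that $w_a=-\lambda_4$. She sets all her other coordinates to $s_3-Y$.
\item Seller $1$ sets $s_1=s_1^*+2\Lambda$ and opens $f$ with $w_f=w_a+w_b+\lambda_5$. She lowers her remaining coordinates to $-\sigma D$.
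\item Buyer $4$ sets $s_4$ so that $w_b=-\lambda_6$. She sets all her other coordinates to $s_4-2Y$.
\end{enumerate}

We first check the live sets. Each $s_i$ stays within $3\Lambda$ of its starting value, and all live gains have absolute value at most $3\Lambda$. In Steps 1 and 3 the opened coordinate is below $2\sigma D$. In Steps 2 and 4 the buyer's other coordinates fall below $-3\sigma D$, and in Step 6 they drop by more than $4\sigma D$. So each even step makes the side trade dead again, and no other dead deal is revived. The live sets after the six steps are $F+f,F,F+g,F,F+f,F$, at scale $O(m\sigma)$.

Next we check the links. Step 1 raises $w_a$, so $H_1$ remains visible. After Steps 3 and 5 both $w_a$ and $w_b$ exceed $\Lambda/2$, so $H_3$ and $H_5$ are visible. After Steps $q=2,6$ we have $w_a\ge\Phi_0$, and hence $V=w_a+\Phi_a=w_a+w_b+H_q$. Similarly, $U=w_a+w_b+H_4$ after Step 4. Put
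\[ (i_1,\dots,i_7)=(1,4,2,3,1,4,2). \]
Then Step $q$ leaves $G_{i_q}$ unchanged, and after it $i_q$ and $i_{q+1}$ are linked at level $H_q$.

Finally, write $w_a=s_1+s_3+\kappa_a$ and $w_b=s_2+s_4+\kappa_b$, where $\kappa_a,\kappa_b$ are constants. Substitution shows that at the end
\[ s_3=-s_1^*-\Lambda-\kappa_a,\qquad s_4=-s_2^*-\Lambda-\kappa_b,\qquad t_1(f)=s_2^*+2\Lambda+\kappa_b+Y. \]
So the final reports of agents $1$, $3$ and $4$ depend neither on the starting profile nor on the levels. The same is then true of the final value $G_2^*$ of $G_2$.

Run the sequence from $t$ with levels $G_1(t)>H_1>\dots>H_6>H$. Following the links forward gives $G_2^*\ge H_6$. Run it from $t'$ with levels $H_6>H_6'>\dots>H_1'>H$. Following the links backward gives $G_1(t')\ge H_1'>H$. \qed
\end{proof}

\begin{lemma}\label{lem-slice}
For each choice $y$ of idle reports there is an offset $h_y(F)\in[0,\infty]$ with which $A$ is right about every agent at the profiles of $T(F)$ that have these idle reports.
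\end{lemma}
\begin{proof}
Let $\Omega$ be the set of these profiles, at the scale of Lemma \ref{lem-cycle}. Fix $a\in F$ with seller $1$, and define
\[ \mu=w(F)-\max_{b\in F}W(F-b),\qquad \eta=w(F)-W(F-a)-u_1(a). \]
Lemma \ref{lem-cycle}(a), applied to all $b\ne a$, gives
\begin{equation}\label{eq-min}
W(F-a)+u_1(a)^+=w(F)-\min(\mu,\eta).
\end{equation}

The function $\mu$ is concave. For real $\theta$, the set $\Omega_\theta=\{t\in\Omega:\mu(t)>\theta\}$ is therefore open and convex. Any two of its points are joined within it by small changes of single coordinates. The agent who makes a given change is one of the four agents for some choice of $b$, $3$ and $4$. For that choice, $H=w(F-a-b)-\theta$ is visible before and after the change, and $G_1>H$ is equivalent to $\eta<\theta$. By Lemma \ref{lem-cycle}(b), the inequality $\eta<\theta$ holds either everywhere or nowhere on $\Omega_\theta$.

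Let $h_y(F)=\inf\{\eta(t):t\in\Omega,\ \eta(t)<\mu(t)\}$, with $\inf\emptyset=\infty$. We claim that $\min(\mu,\eta)=\min(\mu,h_y(F))$ on $\Omega$. The inequality $\ge$ holds by definition. For the converse, suppose $h_y(F)<\mu(t')$. Take $t$ that nearly attains the infimum, and $\theta$ just above $\eta(t)$. Both $t$ and $t'$ lie in $\Omega_\theta$, so $\eta(t')<\theta$. Hence $\eta(t')\le h_y(F)$, which proves the claim.

Suppose $h_y(F)<0$. Let the sellers shift all live gains to be slightly negative. By (\ref{eq-min}) we get $u_1(a)>0$, so $a$ is selected, contrary to sign-correctness. Thus $h_y(F)\ge0$.

With this offset, (\ref{eq-min}) reads $u_1(a)^+=W(F)-W(F-a)$. By Lemma \ref{lem-basic}, $A$ is right about the members of $a$. By Lemma \ref{lem-side}(b), it is right about the members of every other deal. \qed
\end{proof}

\begin{lemma}\label{lem-idle}
In Lemma \ref{lem-slice}, a single offset $h(F)$ works for all idle reports.
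\end{lemma}
\begin{proof}
Let $\widehat W(t)$ be $W(F)$ computed with the offset that belongs to the idle reports in $t$. It depends only on these reports and the live gains.

Let $t,t'$ differ only in the report of an idle agent $i$. Choose agents $i_1,i_2$ on the other side of the market from distinct deals $e_1,e_2\in F$. Let $f_q$ be the deal with members $i$ and $i_q$. If $i$ is a seller, assume for now that her coordinates are at most $\sigma D$ in absolute value and that every buyer's coordinate for $i$ is $-4\sigma D$. In either case, $i_q$ can make $f_q$ live without reviving another deal. Indeed, a buyer $i_q$ needs a coordinate of at most $2\sigma D$, and larger deals of $i$ then have gain at most $-\sigma D$.

We claim that, for $q\in\{1,2\}$ and $0<\delta\le1$,
\begin{equation}\label{eq-idle}
t_i'(f_q)=t_i(f_q)+\delta\quad\Longrightarrow\quad\widehat W(t')\le\widehat W(t)+\delta.
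\end{equation}
Let $i_q$ make $f_q$ live, using the same coordinate in both profiles. The assignment $F'=F-e_q+f_q$ has $r$ deals and covers $i$, so its idle reports are the same in both profiles. By Lemma \ref{lem-slice} for $F'$ and Lemma \ref{lem-basic}(a), $u_{i_q}(f_q)$ is larger by exactly $\delta$ in the second profile. By the same lemmas for $F$, $u_{i_q}(e_q)^+$ is larger by $\widehat W(t')-\widehat W(t)$.

If (\ref{eq-idle}) failed, we could choose the common coordinate so that $u_{i_q}(f_q)-u_{i_q}(e_q)^+$ is positive in the first profile and negative in the second. Agent $i$ would receive $f_q$ in the first and the null option in the second. This is impossible, since her prices are the same and her value for $f_q$ has risen. This proves (\ref{eq-idle}).

For general $t,t'$, obtain $t''$ from $t$ by setting $t''_i(f_1)=t_i(f_1)+\delta$ and $t''_i(f_2)=t'_i(f_2)-\delta$. Each constraint defining $T(F)$ involves at most one coordinate of $i$, so $t''\in T(F)$ for small $\delta$. Two uses of (\ref{eq-idle}) give $\widehat W(t')\le\widehat W(t)+2\delta$. Letting $\delta\to0$ and using symmetry, we get $\widehat W(t')=\widehat W(t)$.

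Now take any $t\in T(F,\sigma)$. Lower all coordinates of the idle buyers to $-4\sigma D$, one buyer at a time. Next lower the other buyers' coordinates for idle sellers to $-4\sigma D$. Finally, lower the coordinates of the idle sellers to $-\sigma D$, one seller at a time. None of these changes affects $\widehat W$, and the resulting idle reports $y^*$ do not depend on $t$. So $\widehat W=W(F)$ for the offset $h(F)=h_{y^*}(F)$. Lemma \ref{lem-basic}(c) completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm-char}]
Lemmas \ref{lem-overlap}, \ref{lem-side} and \ref{lem-idle} establish $P(r)$. Apply $P(Q)$ with $F$ the set of all deals. The set $T(F,1)$ contains every profile whose coordinates are below $1/(n+m)$ in absolute value. If the assignment of highest score is unique and $A$ is right about every agent, then $A$ outputs it. Since $R\le2\sigma_0D=(n+m)^{O(Q)}$, this proves the theorem for finite $R$.

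For $R=\infty$, take offsets for the radii $1,2,\dots$ and pass to a subsequence along which they converge in $[0,\infty]$. If an assignment is the unique maximizer at $t$ for the limit, then it is the unique maximizer far along the subsequence. Hence it equals $A(t)$. \qed
\end{proof}

\section{Approximately Efficient Mechanism}\label{sec-upper}

From here on, $C$ is a constant. For comparison, we recall why a lottery loses only a factor $C+1$ \cite{GKS,LS05}. Let $x^*$ be an optimal fractional packing of deals, and build an explicit lottery by adding one deal at a time. When we reach $e$, the assignments that conflict with it have probability at most $1-x_e^*$. So there is room to add $e$ with probability exactly $x_e^*/(C+1)$.

For the deterministic mechanism, let $k=\min(n,m)$. For $1\le r\le C$, let $B_r$ be the least power of two with $B_r^r\ge2k$. Fix a $(2C+2)$-wise independent family $\mathcal H_r$ of maps that give each agent a uniform bit and a uniform bucket out of $B_r$. Polynomials over a field of characteristic two give such a family of size $(n+m)^{O(C)}$. Under a map in $\mathcal H_r$, a deal with $r$ buyers {\em fits} a bucket if exactly one of its buyers has bit $1$ and its other $r$ members lie in that bucket.

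\begin{mechanism}\label{mech}
The mechanism uses constants $y_i$ that do not depend on the reports.
\begin{itemize}
\item Allocation Rule: Over all $r$ and all maps in $\mathcal H_r$, output the best assignment whose deals fit distinct buckets.
\item Prices and wages: As in \cite{GKS}, agent $i$ is paid the reported values minus the reported costs of the other agents in this assignment, and is charged $\sum_{i'\ne i}y_{i'}$.
\end{itemize}
\end{mechanism}

\begin{theorem}\label{thm-upper}
For constant $C$, Mechanism \ref{mech} is deterministic, DSIC and $O(k^{1-1/C})$-efficient, and it runs in polynomial time given the $y_i$. For every prior, the $y_i$ can be chosen so that it is ex-ante budget-balanced, ex-ante individually rational, and ex-ante in the $O(k^{1-1/C})$-core.
\end{theorem}
\begin{proof}
For a fixed map, join each bucket to each buyer with bit $1$, with weight equal to the best gain of a deal that contains the buyer and fits the bucket. A maximum weight matching gives the best assignment for that map. The mechanism maximizes gains over a fixed range, and each agent's utility equals the gains minus a constant. So it is DSIC.

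Take a deal with $r$ buyers in an optimal assignment. Under a random map it fits a given bucket with probability $r2^{-r}B_r^{-r}\le B_r^{-r}$. Conditioned on this, another optimal deal fits the same bucket with probability at most $kB_r^{-r}\le1/2$. So the deal is alone in a bucket with probability $\Omega(B_r^{1-r})=\Omega(k^{-(1-1/C)})$. Optimal deals have nonnegative gains, and some $r$ accounts for a $1/C$ fraction of the optimum. This gives the ratio.

For the last claim we follow \cite{GKS}. At each profile, take an optimal dual solution of the fractional packing problem. It satisfies $y_i^*\ge0$ and $\sum_{i\in e}y_i^*\ge w_e$, and its sum is at most $C+1$ times the optimal gains. Scale it to sum to the gains of the mechanism, and let $y_i$ be the expectation of the result. Agent $i$ then has expected utility $y_i\ge0$, and these utilities sum to the expected gains. Summing the dual constraints over the deals of a coalition gives the core property. \qed
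\end{proof}

\section{Lower Bound}\label{sec-lower}

\begin{theorem}\label{thm-lower}
Fix $C\ge2$ and $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no deterministic DSIC mechanism with a polynomial-time allocation rule is $(n+m)^{1-1/C-\epsilon}$-efficient on all large markets. This holds even for values in $[1/4,3/4]$ and nonnegative monotone costs.
\end{theorem}

Suppose such a mechanism exists, and assume without loss of generality that $\epsilon<1/2$. Take $k$ sellers and $Ck$ buyers. Divide the agents into $C+1$ groups of size $k$, one of which consists of the sellers. Put
\[ \alpha=((C+1)k)^{1-1/C-\epsilon},\qquad d=\lfloor k/\alpha\rfloor=\Theta(k^{1/C+\epsilon}). \]
Below, $k$ is large and constants depend only on $C$ and $\epsilon$. We write $\Ent$ for entropy in nats.

Let $h$ be given by Theorem \ref{thm-char} with $R=1/4$. Call a tuple of deals {\em free} if its entries are distinct and lie in a common assignment of offset zero. Sub-tuples of free tuples are free. The next two lemmas are proved in the appendix.

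\begin{lemma}\label{lem-sample}
There is a constant $\gamma>0$ such that the following holds for every positive integer $\ell\le d/\ln d$. There are $d$ agents in each group, and a distribution $\nu$ on the deals that take one of these agents from each group, such that $\Ent(\nu)\ge(2+\gamma)\ln d$. Moreover, a tuple of $\ell$ independent samples from $\nu$ can be made free by deleting at most $\eta\ell$ entries in expectation, where $\eta=O(\sqrt{\ell\ln d/d})$. The probabilities of $\nu$ are rationals of polynomial length.
\end{lemma}

\begin{lemma}\label{lem-embed}
Let $\beta=\gamma/(4C)$ and let $\nu$ be as above. There is an even $L=O(\ln^6d)$ and a randomized polynomial-time algorithm, with advice depending only on $\nu$, that does the following. Its input is a graph $Z$ with at most $d^{\beta/20}$ nodes, obtained by placing $L$ new nodes on every edge of a cubic graph. It gives each node $x$ a deal $Y_x$ so that the deals of adjacent nodes share a member. For every nonempty independent set $J$ and all deals $(y_x)_{x\in J}$,
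\begin{equation}\label{eq-spread}
\Pr[Y_x=y_x\text{ for all }x\in J]\le O(1)\,d^{(1-\beta)(|J|-1)}\prod_{x\in J}\nu(y_x).
\end{equation}
\end{lemma}

The algorithm draws from explicit rational distributions. Fair coins simulate these with exponentially small error, which does not affect the reduction.

\begin{proof}[of Theorem \ref{thm-lower}]
Independent set is NP-hard in cubic graphs \cite{GJ79}. Placing $L$ nodes on an edge raises the independence number by exactly $L/2$. It therefore suffices to decide whether $Z$ has an independent set of a given size $s$. Choose $k$ polynomial in the size of the cubic graph so that $Z$ has at most $d^{\beta/20}$ nodes. Apply the two lemmas with $\ell=\lfloor d^{1-\beta/2}\rfloor$.

We first show that, for an independent set $I$ of size $s$, the tuple $Y_I$ is free with probability $1-o(1)$. For $J\subseteq I$, let $g_J$ be the density of $Y_J$ with respect to $\nu^J$. Arrange $sb$ of the $\ell$ independent samples in an array $X$ with rows indexed by $I$ and $b=\lfloor\ell/s\rfloor$ columns. Let $\Delta$ be the set of deleted positions in the array, so $\E|\Delta|\le2\eta sb$.

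A map $\varphi:I\to[b]$ selects a tuple $X_\varphi$, which is free if it avoids $\Delta$. Let $K_{xu}$ be the average of $g_I(X_\varphi)$ over the maps with $\varphi(x)=u$. If $\varphi$ and $\varphi'$ agree exactly on $J$, then
\[ \E[g_I(X_\varphi)g_I(X_{\varphi'})]=\E_{\nu^J}[g_J^2]\le\max g_J. \]
Two independent maps with $\varphi(x)=\varphi'(x)=u$ agree on each other row independently with probability $1/b$. So (\ref{eq-spread}) gives
\[ \E[K_{xu}^2]\le O(1)\,(1+d^{1-\beta}/b)^{s-1}=O(1). \]
By a union bound and the Cauchy--Schwarz inequality,
\begin{align*}
\Pr[Y_I\text{ is not free}]&=\E_{\varphi,X}\big[g_I(X_\varphi)\mathbf 1[X_\varphi\text{ is not free}]\big]\\
&\le\frac1b\sum_{x,u}\E\big[K_{xu}\mathbf 1[(x,u)\in\Delta]\big]\\
&\le\frac1b\sqrt{O(sb)}\sqrt{2\eta sb}=O(s\sqrt\eta).
\end{align*}
This is $o(1)$, because $s\le d^{\beta/20}$ and $\eta=O(d^{-\beta/4}\sqrt{\ln d})$.

We now run the mechanism. Choose a rational $\lambda>0$ with $2\lambda$ below the radius in Theorem \ref{thm-char}. Since $Q$ is polynomial in $k$, polynomially many bits suffice. The buyers report $t_i=0$. The sellers report so that $w_e=\lambda+\xi_e$ if $e$ is one of the deals $Y_x$, and $w_e=\xi_e$ otherwise. The $\xi_e$ are independent and uniform on $2^{2Q+5}$ equally spaced points of $[0,\lambda/(2k)]$. There are at most $2^{2Q}$ pairs of assignments, so the highest score is uniquely attained with probability at least $31/32$. We accept if the output contains at least $s$ of the deals $Y_x$.

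Disjoint deals come from nonadjacent nodes, so we accept only if $Z$ has an independent set of size $s$. Conversely, suppose that $Y_I$ is free and the maximizer is unique. Then some assignment has score at least $s\lambda$. By Theorem \ref{thm-char}, so does the output. Offsets are nonnegative, so its gains are at least $s\lambda$. The $\xi_e$ contribute at most $\lambda/2$, and hence we accept.

This is a polynomial-time algorithm with one-sided error and polynomial advice. Amplifying its success probability and fixing its coins gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. \qed
\end{proof}

\begin{corollary}
Fix $C\ge2$ and $\epsilon>0$. Consider deterministic DSIC mechanisms whose allocation rule runs in polynomial time and does not depend on the prior. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, none of them is ex-ante weakly budget-balanced and ex-ante in the $(n+m)^{1-1/C-\epsilon}$-core for all large markets and all priors.
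\end{corollary}
\begin{proof}
Take a prior concentrated on one profile. Weak budget balance bounds the total utility by the gains of the mechanism. The $\alpha$-core condition for the grand coalition then implies $\alpha$-efficiency at that profile. Apply Theorem \ref{thm-lower}. \qed
\end{proof}

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma \ref{lem-sample}}

Call a deal {\em transversal} if it has one member in each group. Let $P$ be an assignment of $k$ transversal deals. Choose $\lambda>0$ below the radius in Theorem \ref{thm-char}, with $k\lambda$ below every positive offset. Let the buyers report $0$. Give the deals of $P$ gains in $[\lambda-\delta,\lambda]$ and all other deals gains in $[-\delta,0]$, in such a way that the maximizer $X$ of the score is unique. Its score is nonnegative, so $h(X)=0$. Efficiency gives $\lambda|X\cap P|\ge k(\lambda-\delta)/\alpha$. For small $\delta$ it follows that $|X\cap P|\ge d$.

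A random $d$-subset of a random $P$ is therefore free with probability at least $1/\binom kd$. By conditioning on the agents it covers, we find $d$ agents in each group that carry at least $(d!)^{C+1}/\binom kd$ free ordered $d$-tuples of transversal deals. Let $(X_1,\dots,X_d)$ be uniform among these tuples. For some constant $0<\gamma<1$ we have $\ln k\le(C-4\gamma)\ln d$. Hence
\[ \Ent(X_1,\dots,X_d)\ge d\big((C+2)\ln d-\ln k-O(1)\big)\ge(2+3\gamma)\,d\ln d. \]

Put $a_i=\Ent(X_i\mid X_{<i})$. The sequence $(X_i)$ is exchangeable, so the $a_i$ are nonincreasing. They are at most $(C+1)\ln d$, and therefore $a_i\ge(2+2\gamma)\ln d$ for all $i\le\gamma d/(C+1)$. These indices contain $\Omega(d/\ell)$ disjoint blocks of length $\ell$. One block $i+1,\dots,i+\ell$ thus has $a_{i+1}-a_{i+\ell}=O(\ell\ln d/d)$.

Given $X_{\le i}=x$, let $\rho_x$ be the law of this block and $\nu_x$ the common law of its entries. Then
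\[ \E\,\mathrm{KL}(\rho_x\,\|\,\nu_x^\ell)=\sum_{q=1}^{\ell}(a_{i+1}-a_{i+q})=O(\ell^2\ln d/d). \]
Also $\E\,\Ent(\nu_x)=a_{i+1}$, so $\Ent(\nu_x)\ge(2+\gamma)\ln d$ with probability at least $\gamma/(C+1)$. By Markov's inequality, one such $x$ has divergence $O(\ell^2\ln d/d)$. Take $\nu=\nu_x$. Its probabilities are ratios of integers that are at most $d^{(C+1)d}$.

Marton's inequality \cite{M86} states that any law $\rho$ on $\ell$-tuples can be coupled with a product law $\nu^\ell$ so that the expected number of differing entries is at most $\sqrt{\ell\,\mathrm{KL}(\rho\|\nu^\ell)/2}$. Every tuple in the support of $\rho_x$ is free. Deleting the differing entries proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem-embed}}

\paragraph{\textbf{Choosing three groups}}
Let $\tau=d^{-2\beta}$. Call a triple of agents from three different groups {\em light} if its marginal probability under $\nu$ is at most $\tau$ times that of each of its three pairs.

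Suppose a deal contains no light triple. Then among any three of its members, one has fewer than $1/\tau$ possibilities given the other two. Removing such members one at a time until two remain shows that there are $O(d^2\tau^{-C})=O(d^{2+\gamma/2})$ such deals. If they have total probability $1-p$, then
\[ \Ent(\nu)\le(2+\gamma/2)\ln d+p(C+1)\ln d+O(1). \]
So $p=\Omega(1)$. Hence there are three groups whose marginal $\omega$ gives the light triples mass at least $2c_0$, for a constant $c_0>0$.

\paragraph{\textbf{Pruning}}
Start with the set $\mathcal G$ of light triples on these groups that have mass at least $d^{-4}$. Let $\omega_{\mathcal G}(\cdot)$ be the mass of the triples of $\mathcal G$ that contain a given agent or pair. Put $\mathrm{vol}(S)=\sum_{u\in S}\omega_{\mathcal G}(u)$ and $\phi=(\ln d)^{-2}$. Repeat the following as long as possible.
\begin{enumerate}
\item If $0<\omega_{\mathcal G}(u)<c_0/(10d)$, delete the triples that contain $u$.
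\item If $0<\omega_{\mathcal G}(uv)<c_0\,\omega(uv)/10$, delete the triples that contain $u$ and $v$.
\item Suppose a nonempty set $S$ in a connected component has at most half of its volume, and the triples crossing $S$ have mass below $\phi\,\mathrm{vol}(S)$. Delete these triples.
\end{enumerate}
The first two rules each delete mass at most $3c_0/10$ in total. For the third, charge $\phi\,\omega(u)$ to each $u\in S$. The volume of the component of $u$ at least halves, so $u$ is charged $O(\ln d)$ times and the total charge is $o(1)$. The final set $\mathcal G$ therefore has mass at least $c_0$. The advice consists of $\nu$ and $\mathcal G$.

Consider a component of $\mathcal G$ with mass $\mu$. Draw a triple from $\omega$ conditioned on this component and order it uniformly at random. Let $\psi$ be the law of the result $(U_1,U_2,U_3)$, and call its three positions {\em slots}. Let $\pi$ be the law of $U_1$, and let $P$ be the reversible chain that gives the law of $U_2$ given $U_1$. We need three properties.
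\begin{itemize}
\item By the first rule, $1/\pi_{\min}=O(d\mu)$.
\item By the second rule and lightness, any value of a slot has probability at most $\tau'=10\tau/c_0$ given the other two slots. By averaging, the same holds given one slot or none. In particular $\pi_{\min}\le\tau'$.
\item For $q\ge L_0:=\lceil\ln^6d\rceil$ and all $u,v$ in the component,
\begin{equation}\label{eq-mix}
|P^q(u,v)/\pi(v)-1|\le1/d.
\end{equation}
\end{itemize}
To see (\ref{eq-mix}), note that $P$ has conductance at least $\phi$ by the third rule. By Cheeger's inequality its second eigenvalue is at most $1-\phi^2/2$. All its eigenvalues are at least $-1/2$, since $\E(\chi(U_1)+\chi(U_2)+\chi(U_3))^2\ge0$ for every function $\chi$. The standard spectral estimate \cite{LP17} now bounds the left side of (\ref{eq-mix}) by $(1-\phi^2/2)^q/\pi_{\min}$.

\paragraph{\textbf{The algorithm}}
Fix an even constant $q_0>2/\beta$ and let $L=q_0L_0$. Call the $L$ nodes placed on an edge a {\em wire}.

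Choose a component with probability proportional to its mass. Give each node of the cubic graph an independent sample from $\psi$, with one slot for each of its three wires. Consider a wire whose two end slots hold $u$ and $v$. Sample its $L$ triples in order from $\psi$, where the first slot of the first triple is $u$ and the first slot of each later triple equals the second slot of the previous one. Condition the whole sequence on the last second slot being $v$. This takes polynomial time using the powers of $P$. Finally, extend each triple independently to a deal, using the conditional law under $\nu$. Adjacent nodes receive deals that share a member.

\paragraph{\textbf{The density bound}}
Fix the component. Each edge of $Z$ identifies two slots. Give it the factor $1/\pi(u)$ if both slots hold $u$, and $0$ if they differ. Relative to independent samples from $\psi$, the density of the ordered triples is the product of all edge factors, divided by $P^L(u,v)/\pi(v)$ for each wire. By (\ref{eq-mix}), each divisor is at least $1-1/d$.

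To bound the marginal on $J$, we cut every wire. If a wire has fewer than $q_0$ nodes of $J$, then it has $L_0$ consecutive nodes outside $J$. Integrating out these nodes and their edge factors contributes at most $1+1/d$, by (\ref{eq-mix}). In each other wire we remove one edge, whose factor is at most $1/\pi_{\min}=O(d)$. The number of wires of the second kind is at most $\lfloor|J|/q_0\rfloor\le2(|J|-1)/q_0$. There are at most $d^{\beta/20}$ wires, so the factors $1\pm1/d$ together cost at most $2$.

What remains is a forest. Its edge factors define the probability law in which each root is drawn from $\psi$, and each child is drawn from $\psi$ given the slot it shares with its parent. This law does not depend on the choice of roots. Root each tree at a node of $J$ if it has one, and reveal the slots one at a time from the roots downward.

Prescribe an ordered triple $z_x$ for each $x\in J$. A root in $J$ takes its prescribed value with probability $\psi(z_x)$. Any other $x\in J$ has a parent outside $J$, because $J$ is independent. Given the past, the parent's slot for $x$ takes the required value with probability at most $\tau'$. The rest of the triple of $x$ is then correct with probability at most $\psi(z_x)/\pi_{\min}$. At least one node of $J$ is a root, and $1\le\tau'/\pi_{\min}=O(\tau d\mu)$. So, given the component, the prescribed triples appear with probability at most
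\[ 2\,\big(O(\tau d^{1+2/q_0}\mu)\big)^{|J|-1}\prod_{x\in J}\psi(z_x). \]

Summing over orderings replaces $\psi(z_x)$ by $\omega(z_x)/\mu$. The triples determine the component, which is chosen with probability at most $\mu/c_0$. The powers of $\mu$ therefore cancel. Extending triples to deals replaces $\omega$ by $\nu$. Finally, $O(\tau d^{1+2/q_0})\le d^{1-\beta}$ for large $d$, since $2/q_0<\beta$. This proves (\ref{eq-spread}). \qed

\end{document}
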